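# Gaussian Integrals and Universal Approximation by Horocycle Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that finite sums of horocycle neurons are universal approximators on hyperbolic space. In half-space coordinates, one Gaussian integral turns functions that are constant on horocycles into ordinary exponentials multiplied by a fixed positive weight. The Stone–Weierstrass theorem then finishes the proof. The argument covers every dimension, activation function, exponent and measure in the original theorem. It uses no duality, and no injectivity or inversion theorem for an integral transform.

## 1 Introduction

Hyperbolic spaces are a common setting for hierarchical data, and several neuron models have been designed for them. A basic question about any such model is whether one hidden layer can approximate arbitrary functions. This paper concerns the horocycle neuron of Wang (2021).

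We first fix notation. Write $(\cdot,\cdot)_E$ and $|\cdot|$ for the Euclidean inner product and norm. For $n\ge2$, let $\mathbf H^n=\{x\in\mathbf R^n:|x|<1\}$ be the Poincaré ball, with boundary $S^{n-1}$ and volume $dVol=2^n(1-|x|^2)^{-n}dx$. Put

$$\langle x,\omega\rangle_H=\frac12\log\frac{1-|x|^2}{|x-\omega|^2},\qquad x\in\mathbf H^n,\ \omega\in S^{n-1}.$$

The level sets of $\langle\cdot,\omega\rangle_H$ are the horocycles at $\omega$. A network with one hidden layer of horocycle neurons and activation $\rho$ computes a function

$$F(x)=\sum_{i=1}^N\alpha_i\,\rho\big(\lambda_i\langle x,\omega_i\rangle_H+b_i\big),\qquad \omega_i\in S^{n-1},\quad \alpha_i,\lambda_i,b_i\in\mathbf R.\tag{1}$$

Wang's main result (Theorem 2 of that paper) says that these sums are dense in $L^p$ on compact sets.

The Euclidean analogue has a very short proof. Sums of classical neurons approximate the exponentials $e^{(w,x)_E}$, and the exponentials span an algebra. This argument does not transfer directly, because a product of exponentials of $\langle x,\omega\rangle_H$ and $\langle x,\omega'\rangle_H$ is in general not of the same form. The earlier proofs use harmonic analysis on $\mathbf H^n$ instead.

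Our contribution is the observation that a single integration over $\omega$ restores the Euclidean argument. The integral, formula (3) below, is evaluated by completing a square.

## 2 Related work

**Universal approximation** Cybenko (1989) treats sigmoidal networks by duality. The alternative route, through one-variable approximation and an algebra of exponentials or cosines, is also classical (Diaconis & Shahshahani, 1984; Hornik et al., 1989; Pinkus, 1999). We follow that route, and our Lemma 1 is the standard staircase argument written as an integral. Ismailov (2026) formulates the reduction to one variable on general topological spaces, under the hypothesis that functions of single features span a dense subspace. For horocycles, that hypothesis is the whole difficulty. Our Lemma 2 proves it.

**Hyperbolic deep learning** We know of two earlier proofs for horocycle neurons. Wang (2021) uses the Hahn–Banach theorem and $L^p$ duality to produce a function annihilating the sums (1). A decomposition of the volume along horocycles shows that almost all of its horocycle integrals vanish. The decisive step is then a citation of Helgason's (1970) theorem that the horocycle transform is injective on $L^1(\mathbf H^n)$.

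Sonoda et al. (2022) derive a ridgelet reconstruction formula from Helgason–Fourier inversion and discretize it. They obtain uniform approximation on compact sets, and their method applies to all noncompact symmetric spaces. We therefore claim novelty only for the proof given here, in which formula (3) does the work of the injectivity or inversion theorem.

**Spectral methods** Helgason (2010) studies horocycle integrals in half-space coordinates, and Rubin (2017) inverts the horocycle transform by harmonic analysis and fractional integrals. We use no result from either paper. Formula (3) itself is a classical computation. With imaginary $v$, it is a step in the usual calculation of the Fourier coefficients of Eisenstein series (Bump, 1997, §1.6). We have not seen it used for universal approximation.

## 3 Hyperbolic spaces

The proof needs two identities.

**Half-space coordinates** Let $e_n=(0,\dots,0,1)$. For $x=(x',x_n)\in\mathbf H^n$ and $a\in\mathbf R^{n-1}$, define

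$$z=\frac{2x'}{|x+e_n|^2}\in\mathbf R^{n-1},\qquad y=\frac{1-|x|^2}{|x+e_n|^2}>0,\qquad \omega_a=\frac{(2a,\,1-|a|^2)}{1+|a|^2}\in S^{n-1}.$$

We regard $z$ and $y$ as continuous functions of $x$. They are the usual half-space coordinates: the map $x\mapsto(z,y)$ is injective, and

$$u_a(x):=(1+|a|^2)\,e^{-2\langle x,\omega_a\rangle_H}=y+\frac{|a-z|^2}{y}.\tag{2}$$

Both facts are checked in A.1. Thus $e^{-tu_a(x)}$, for $t>0$, is constant on horocycles as a function of $x$ and is a Gaussian as a function of $a$.

**Integral formula** Let $v\in\mathbf R^{n-1}$ and $t>0$. Completing the square gives

$$2(v,a)_E-tu_a=-\frac ty\Big|a-z-\frac ytv\Big|^2+2(v,z)_E-\Big(t-\frac{|v|^2}{t}\Big)y.$$

Since $\int_{\mathbf R}e^{-cs^2}ds=\sqrt{\pi/c}$ for $c>0$, it follows that

$$\int_{\mathbf R^{n-1}}e^{2(v,a)_E}\,e^{-tu_a}\,da=\Big(\frac{\pi y}{t}\Big)^{\frac{n-1}{2}}e^{2(v,z)_E-\eta y},\qquad \eta=t-\frac{|v|^2}{t}.\tag{3}$$

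## 4 Representational power

A function is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Let $C(K)$ denote the real continuous functions on $K$ with the supremum norm.

**Theorem 1.** *Let $K\subset\mathbf H^n$ be compact, and let $\rho$ be a continuous sigmoidal function, ReLU, ELU or Softplus. The sums (1) are dense in $C(K)$. They are also dense in $L^p(K,\mu)$ for every $1\le p<\infty$ and every finite Borel measure $\mu$ on $K$.*

Taking $\mu$ to be $dVol$ or the Euclidean volume gives Wang's theorem.

We use the Stone–Weierstrass theorem in this form: a subalgebra of $C(K)$ that separates points and has no common zero is dense (Rudin, 1976, Theorem 7.32). We also use the following observation.

$(*)$ *Let $V\subset C(K)$ be a closed subspace and $Q$ a compact box. If $G$ is continuous on $Q\times K$ and $G(q,\cdot)\in V$ for all $q$, then $\int_QG(q,\cdot)\,dq\in V$.*

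Indeed, the Riemann sums lie in $V$, and they converge uniformly on $K$ because $G$ is uniformly continuous.

The first lemma removes the activation function.

**Lemma 1.** *Let $\varphi\in C(K)$. If a closed subspace $V\subset C(K)$ contains $\rho(\lambda\varphi+b)$ for all $\lambda,b\in\mathbf R$, then it contains $g\circ\varphi$ for every $g\in C^1(\mathbf R)$.*

*Proof.* Put $\sigma=\rho$ if $\rho$ is sigmoidal, and $\sigma(s)=\rho(s+1)-\rho(s)$ in the other three cases. Then $\sigma$ is continuous and sigmoidal, hence bounded. The space $V$ contains every $\sigma(\lambda\varphi+b)$, and taking $\lambda=0$ shows that it contains the constants.

Choose $R>\max_K|\varphi|$. By $(*)$,

$$g_\lambda:=g(-R)+\int_{-R}^Rg'(b)\,\sigma\big(\lambda(\varphi-b)\big)\,db\in V.$$

Replacing $\sigma(\lambda(\varphi-b))$ by $\mathbf 1_{\{\varphi>b\}}$ in this expression gives $g\circ\varphi$. Therefore

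$$\|g_\lambda-g\circ\varphi\|_\infty\le\max_{[-R,R]}|g'|\int_{-2R}^{2R}\big|\sigma(\lambda s)-\mathbf 1_{\{s>0\}}\big|\,ds.$$

The right side tends to $0$ as $\lambda\to+\infty$, by bounded convergence. ∎

The second lemma contains all the geometry.

**Lemma 2.** *If a closed subspace $V\subset C(K)$ contains $e^{-tu_a}$ for all $t>0$ and $a\in\mathbf R^{n-1}$, then $V=C(K)$.*

*Proof.* Choose $M$ with $|z|\le M$ and $y\le M$ on $K$. For $|a|\ge M$, the integrand in (3) is at most $\exp\big(2|v||a|-t(|a|-M)^2/M\big)$. So the integrals over $[-m,m]^{n-1}$ converge to the full integral uniformly on $K$ as $m\to\infty$. By $(*)$, the function (3) belongs to $V$.

For every $v$ and every $\eta>0$, the equation $t-|v|^2/t=\eta$ has a solution $t>0$. Hence $V\supset y^{(n-1)/2}\mathcal A$, where

$$\mathcal A=\operatorname{span}\big\{e^{2(v,z)_E-\eta y}:\ v\in\mathbf R^{n-1},\ \eta>0\big\}.$$

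The space $\mathcal A$ is an algebra, since exponents add. It contains the positive functions $e^{-y}$ and $e^{z_j-y}$ $(1\le j\le n-1)$, which together determine $(z,y)$ and so separate points. By Stone–Weierstrass, $\mathcal A$ is dense in $C(K)$. Since $y>0$ on $K$, multiplication by $y^{(n-1)/2}$ is a homeomorphism of $C(K)$. Thus $y^{(n-1)/2}\mathcal A$ is dense as well. ∎

*Proof of Theorem 1.* Let $V$ be the closure in $C(K)$ of the sums (1). Apply Lemma 1 with

$$\varphi=\langle\cdot,\omega_a\rangle_H,\qquad g(s)=\exp\big(-t(1+|a|^2)e^{-2s}\big).$$

This gives $e^{-tu_a}\in V$, so $V=C(K)$ by Lemma 2. The second assertion follows because $C(K)$ is dense in $L^p(K,\mu)$ (Rudin, 1987, Theorem 3.14) and $\|f\|_{L^p}\le\mu(K)^{1/p}\|f\|_\infty$. ∎

**Other activations** The activation enters only through Lemma 1. If $\rho$ is continuous and not a polynomial, the functions $s\mapsto\rho(\lambda s+b)$ span a dense subspace of $C(I)$ for every compact interval $I$ (Leshno et al., 1993). With this one-variable result in place of Lemma 1, Theorem 1 holds for all such $\rho$.

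**Other neuron models** Wang (2021, Theorem 4 and Corollary 1) also proves $L^p$ density for Poisson neurons and for neurons built from the functions $f^1_{a,p}$ of Ganea et al. (2018). Of the latter we need only those with base point $0$ and a unit direction $\omega$:

$$f^1_{\omega,0}(x)=2\sinh^{-1}\frac{2(x,\omega)_E}{1-|x|^2}.$$

The two lemmas recover both results (A.2).

**Corollary 1.** *Theorem 1 remains true if $\langle x,\omega\rangle_H$ is replaced throughout (1) by either (i) $(1-|x|^2)/|x-\omega|^2$ or (ii) $f^1_{\omega,0}(x)$.*

## 5 Conclusion

Horocycle networks are universal for the same reason as classical networks: up to a positive weight, they approximate an algebra of exponentials. The only additional step is the Gaussian integral (3). This step relies on the quadratic expression (2), and we make no claim about other symmetric spaces.

## A Appendix

### A.1 Proof of (2)

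For $x\ne-e_n$, define the inversion

$$J(x)=-e_n+\frac{2(x+e_n)}{|x+e_n|^2}.$$

Since $2(x_n+1)-|x+e_n|^2=1-|x|^2$, we have $J(x)=(z,y)$ on $\mathbf H^n$. Expanding the square gives the usual distance formula

$$|J(x)-J(w)|^2=\frac{4|x-w|^2}{|x+e_n|^2\,|w+e_n|^2}.$$

In particular, $J$ is injective.

From $\omega_a+e_n=2(a,1)/(1+|a|^2)$ we get $|\omega_a+e_n|^2=4/(1+|a|^2)$ and $J(\omega_a)=(a,0)$. Taking $w=\omega_a$ yields

$$|z-a|^2+y^2=(1+|a|^2)\frac{|x-\omega_a|^2}{|x+e_n|^2}.$$

Dividing by $y=(1-|x|^2)/|x+e_n|^2$ gives (2). ∎

### A.2 Proof of Corollary 1

In each case let $V$ be the closure in $C(K)$ of the sums in question. As before, it suffices to show $V=C(K)$.

(i) Apply Lemma 1 to $\varphi=(1-|x|^2)/|x-\omega_a|^2$ and the smooth function $g$ equal to $e^{-t(1+|a|^2)/s}$ for $s>0$ and to $0$ for $s\le0$. This gives $e^{-tu_a}\in V$, and Lemma 2 applies.

(ii) The map $X(x)=2x/(1-|x|^2)$ is continuous and injective on $\mathbf H^n$. Apply Lemma 1 to $\varphi=f^1_{\omega,0}$ and $g(s)=\exp(r\sinh(s/2))$, where $r\ge0$. This gives $e^{(w,X)_E}\in V$ for every $w=r\omega\in\mathbf R^n$. These functions span an algebra that contains the constants and separates points, so $V=C(K)$ by Stone–Weierstrass. ∎
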